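\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\newcommand{\ev}{\mathrm{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\var}{Var}
\numberwithin{equation}{section}

\begin{document}

\title[Student's $t$ test for quantile processes]{Student's $t$ test for quantile processes\\ with few heterogeneous clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sign-change tests for quantile processes allow each cluster its own covariance kernel, but they cannot reject at the two-sided 5\% level with fewer than six clusters. I ask how far this can be improved. For $q$ independent mean-zero Gaussian processes with arbitrary and different kernels, I divide the largest absolute value of their average by the largest pointwise standard error. Student's critical value gives this ratio exact worst-case size in two cases: for $q=2$ at all levels up to 5\%, and for every $q\geq 2$ at all levels up to $q^{-Aq}$, where $A$ is a universal constant that I do not compute. Two large clusters, or two treated and two control clusters, therefore suffice for asymptotic 95\% uniform confidence bands with the scalar critical value. A counterexample shows that Student's critical value fails at all levels above $2^{-(q-1)/2}$, and at the 5\% level for every $q\geq 6$. The 5\% level with $q=3,4,5$ remains open.
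\end{abstract}

\maketitle

\section{Introduction}

Many policy evaluations rest on a handful of large clusters, such as states or firms. When the object of interest is a quantile treatment effect, each cluster or pair of clusters supplies an estimate of an entire function. These estimates are approximately Gaussian processes. Their covariance kernels reflect the dependence within each cluster, so they are unknown and need not resemble one another.

\citet{hagemann2023} handles this heterogeneity with the cluster-randomized Kolmogorov-Smirnov (CRK) test, which compares a supremum statistic to its values under the $2^q$ sign changes of $q$ estimates. No one-sided $p$-value can then fall below $2^{-q}$. At the 5\% level, the test needs five clusters for a one-sided hypothesis and six for a two-sided one. If the effect is identified only by comparing treated to control clusters, these numbers become twelve and fourteen. For a scalar parameter, by contrast, two clusters are enough. \citet{ibragimovmueller2010} apply the ordinary $t$ test to the cluster estimates and appeal to a theorem of \citet{bakirovszekely2006}, which says that unequal variances can only make this test conservative at two-sided levels up to 8.3\%.

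In this paper, I study whether the Bakirov-Sz\'ekely theorem survives when numbers are replaced by functions and variances by kernels. The procedure is to compute the usual Student interval at each quantile and then give every interval the width of the widest one. I prove three results about the resulting band in the Gaussian limit experiment.
\begin{enumerate}
\item With two clusters, the band has simultaneous coverage at least $1-\alpha$ for all kernels and all $\alpha\leq .05$ (Theorem~\ref{th:two}).
\item With any number $q\geq2$ of clusters, the same is true for $\alpha\leq q^{-Aq}$, where $A$ is a universal constant (Theorem~\ref{th:all}).
\item The coverage guarantee fails whenever the critical value is below $\sqrt{\pi}\,\Gamma(q/2)/\Gamma((q-1)/2)$ and there are at least $2^q$ quantiles (Theorem~\ref{th:fail}). This includes all $\alpha>2^{-(q-1)/2}$, and it includes $\alpha=.05$ for every $q\geq 6$.
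\end{enumerate}
In the first two results the bound is attained, so the critical value cannot be lowered. The last two locate the largest level up to which the band is always valid between $e^{-Aq\log q}$ and $2^{-(q-1)/2}$. The second result is of theoretical interest only, because I do not compute $A$. I have not been able to settle the 5\% level with three to five clusters. In those cases one can pool the clusters into two groups and use the first result.

The closest earlier result is that of \citet{bakirovszekely2006}, which is the case of a single quantile and which I use in the proof of Theorem~\ref{th:all}. It was preceded by work of \citet{benjamini1983} on small levels and extended to two samples by \citet{ibragimovmueller2016}. These results give valid tests about any fixed linear functional of a quantile process, but they do not cover suprema. The idea of using a scalar critical value for a pooled multivariate statistic goes back at least to \citet{geissergreenhouse1958}, who consider quadratic statistics and a common covariance matrix. The CRK test builds on \citet{canayetal2017}, and \citet{lau2025} studies how to combine clusters in their test. All three are subject to the discreteness of the sign-change distribution. \citet{kojevnikovsong2023} show that one large cluster is too few for consistent inference on a mean and that two are enough.

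Section~\ref{s:gauss} states the inequalities for Gaussian processes and the counterexample. Section~\ref{s:quant} turns them into tests and bands for quantile processes. All proofs are in the appendix.

Throughout, $\U$ is a nonempty compact subset of $(0,1)$ and $\|f\|=\sup_{u\in\U}|f(u)|$. The Euclidean norm is $|\cdot|$, the $q$-vector of ones is $1_q$, and $x_+=\max\{x,0\}$. Products of vectors are taken coordinate by coordinate. The standard normal density is $\phi$, and $\Psi(x)=\int_{-x}^x\phi$ for $x\geq0$. Weak convergence is written $\leadsto$.

\section{Student inequalities for Gaussian processes}\label{s:gauss}

Let $\X_q$ be the class of all $X=(X_1,\dots,X_q)$ whose components are independent mean-zero Gaussian processes on $\U$ with continuous sample paths. The $q$ kernels are otherwise unrestricted. For $q\geq 2$, define
\[
\bar X(u)=\frac1q\sum_{j=1}^qX_j(u),\qquad s_X(u)^2=\frac{1}{q-1}\sum_{j=1}^q\bigl(X_j(u)-\bar X(u)\bigr)^2,
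\]
and
\begin{equation}\label{eq:stat}
S(X)=\frac{\sqrt q\,\|\bar X\|}{\|s_X\|},
\end{equation}
with $0/0=0$. Let $p_q(t)$ be the probability that a Student variable with $q-1$ degrees of freedom exceeds $t$ in absolute value, and let $t_{q,\alpha}$ solve $p_q(t)=\alpha$. If $X_j(u)=Z_j$ for iid standard normal $Z_j$, then $P(S(X)>t)=p_q(t)$. The question is whether any member of $\X_q$ does worse.

With two clusters, $S(X)=\|X_1+X_2\|/\|X_1-X_2\|$ and $t_{2,.05}=12.706\ldots$. The first theorem therefore covers all levels up to 5\%.

\begin{theorem}[Two clusters]\label{th:two}
For every $t\geq 12.7$,
\[
\max_{X\in\X_2}P\bigl(\|X_1+X_2\|>t\|X_1-X_2\|\bigr)=\frac2\pi\arctan\frac1t=p_2(t).
\]
\end{theorem}

\begin{remarks}
(i)~The proof works on arbitrary finite index sets. The inequality therefore holds for independent centered Gaussian vectors in any separable Banach space, because the norm of such a space is a countable supremum of linear functionals.

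(ii)~To see why no multiplicity correction is needed, compare $S(X)$ to the pointwise $t$ statistic at the quantile where $\bar X$ has the largest variance. Passing to suprema enlarges both the numerator and the denominator. The two increases are of similar size, but the second enters the rejection event multiplied by $t$. The difficulty is that the increases are random, and that they depend on each other and on the pointwise statistic. Expanding around the point of largest variance is a familiar device for Gaussian suprema; see, e.g., \citet{talagrand1988}.
\end{remarks}

The next theorem shows that the scalar experiment is least favorable for every $q$ once the critical value exceeds a fixed power of $q$.

\begin{theorem}[Any number of clusters]\label{th:all}
There is a universal constant $A$ such that, for all $q\geq2$ and $t\geq q^A$,
\[
\max_{X\in\X_q}P\bigl(S(X)>t\bigr)=p_q(t).
\]
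Moreover, $t_{q,\alpha}>q^A$ whenever $\alpha\leq q^{-Aq}$.
\end{theorem}

\begin{remarks}
(i)~The constant does not depend on $\U$ or on the kernels, and the equality is exact at every $t\geq q^A$.

(ii)~The proof first shows that a rejection probability of at least $p_q(t)$ forces all $q$ processes to be close to random multiples of one function. It then applies the sign changes behind the CRK test to the deviations from that function. On average over these sign changes, the deviations remove at least as much probability from the rejection region as they add.
\end{remarks}

The scalar theorem holds at the 5\% level for every $q$. For processes, the level has to shrink with $q$. Define
\[
c_q=\frac{\sqrt\pi\,\Gamma(q/2)}{\Gamma((q-1)/2)}.
\]

\begin{theorem}[Lower bound]\label{th:fail}
Suppose $q\geq 2$ and $\U$ has at least $2^q$ points. For every $0<t<c_q$, there is an $X\in\X_q$ with $P(S(X)>t)>p_q(t)$. This applies to $t=t_{q,\alpha}$ if $2^{-(q-1)/2}<\alpha<1$, and also if $\alpha=.05$ and $q\geq6$.
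\end{theorem}

\begin{remarks}
(i)~The example is
\begin{equation}\label{eq:example}
X_j(u)=Z_j+\zeta g_j(u)W_j,
\end{equation}
where the $Z_j$ and $W_j$ are iid standard normal, $\zeta>0$ is small, and $g\colon\U\to[-1,1]^q$ is continuous and visits every vertex of the cube. Each kernel has rank two and satisfies the non-degeneracy condition of \citet{hagemann2023}.

(ii)~If $\U$ has exactly $2^q$ points, all $X_j(u)$ in \eqref{eq:example} have the same variance and every pointwise $t$ test is exact. The clusters differ only in their correlations across quantiles.
\end{remarks}

\section{Inference on quantile processes with two or more clusters}\label{s:quant}

\subsection{Identification within clusters}
Suppose cluster $j$ provides an estimate $\hat\delta_j$ of a bounded function $\delta\colon\U\to\mathbb R$, for instance a coefficient function from a quantile regression run in that cluster alone. Collect the estimates in $\hat\delta=(\hat\delta_1,\dots,\hat\delta_q)$ and call their average $\bar\delta$. The sample size $n$ grows while $q$ stays fixed.

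\begin{assumption}\label{as:conv}
$\sqrt n(\hat\delta-\delta1_q)\leadsto X$ in $\ell^\infty(\U)^q$, where $X\in\X_q$ and $\var X_j(u)>0$ for some $j$ and $u$.
\end{assumption}

This is weaker than the condition under which \citet{hagemann2023} analyzes the CRK test, so it holds in the examples treated there. Consider the band
\begin{equation}\label{eq:band}
u\mapsto\bar\delta(u)\pm t_{q,\alpha}\|s_{\hat\delta}\|/\sqrt q.
\end{equation}
The corresponding test rejects $H_0\colon\delta=\delta_0$ if $\delta_0$ leaves the band somewhere, that is, if $S(\hat\delta-\delta_01_q)>t_{q,\alpha}$.

\begin{theorem}[Size and power]\label{th:size}
Suppose Assumption~\ref{as:conv} holds, and either $q=2$ and $\alpha\leq.05$, or $q\geq 2$ and $\alpha\leq q^{-Aq}$.
\begin{enumerate}
\item[(i)] The probability that \eqref{eq:band} contains $\delta(u)$ for all $u\in\U$ has limit inferior at least $1-\alpha$. In particular, the test has asymptotic level $\alpha$.
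\item[(ii)] For every fixed $\delta\neq\delta_0$, the rejection probability tends to one.
\item[(iii)] Suppose the assumption holds along $\delta=\delta_0+\lambda/\sqrt n$. Put
\[
m=\ev\|\bar X\|+\frac{t_{q,\alpha}}{\sqrt q}\ev\|s_X\|,\qquad v^2=\frac1q\Bigl(1+\frac{t_{q,\alpha}}{\sqrt{q-1}}\Bigr)^2\max_{j,u}\var X_j(u).
\]
If $\|\lambda\|>m$, the rejection probability has limit inferior at least $1-\exp\{-(\|\lambda\|-m)^2/(2v^2)\}$.
\end{enumerate}
\end{theorem}

The critical value is large when $q$ is small. A classical invariance argument shows that no other statistic can avoid this cost at the least favorable kernels.

\begin{proposition}[Power bound for all tests]\label{pr:opt}
Let $\varphi$ be any test with $\ev\varphi(X)\leq\alpha$ for all $X\in\X_q$. Take a continuous $f\neq0$, a real $\theta$, and iid standard normal $Z_j$, and put $Y^c_j=c(\theta+Z_j)f$ for $c\neq0$. If $q\geq2$, then
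\[
\inf_{c\neq0}\ev\varphi(Y^c)\leq P\bigl(S(Y^1)>t_{q,\alpha}\bigr),
\]
and $S(Y^c)$ does not depend on $c$. If $q=1$, the infimum is at most $\alpha$.
\end{proposition}

At the levels covered by Theorem~\ref{th:size}, the test is therefore maximin against each of these families of alternatives in the limit experiment, although it uses no knowledge of $f$.

\subsection{Identification across clusters}
Now suppose that a treated cluster $j$ and a control cluster $k$ are needed to form an estimate $\hat\delta_{j,k}$. With two clusters of each kind, there are two matchings,
\[
\hat\delta_{[1]}=(\hat\delta_{1,1},\hat\delta_{2,2})\qquad\text{and}\qquad\hat\delta_{[2]}=(\hat\delta_{1,2},\hat\delta_{2,1}).
\]
Assume that each satisfies Assumption~\ref{as:conv}, let $\alpha\leq.05$, and reject if
\begin{equation}\label{eq:between}
\min_{h}S(\hat\delta_{[h]}-\delta_01_2)>t_{2,\alpha}.
\end{equation}
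The researcher does not have to choose a matching. By Theorem~\ref{th:size}(i) for either $h$, this test has asymptotic level $\alpha$. By part (ii) for both $h$, it is consistent. The critical value again cannot be lowered: if the controls contribute no noise and treated cluster $j$ contributes $Z_j$, the limiting null rejection probability is $\alpha$. With noiseless controls and a single treated cluster, the problem becomes the case $q=1$ of Proposition~\ref{pr:opt}. The same is true with the roles reversed, so two clusters of each kind are also necessary.

\subsection{Implementation}
Table~\ref{t:status} summarizes what the theorems say at the two-sided 5\% level. Theorem~\ref{th:fail} rules out Student's critical value from $q=6$ onward, which is also where the two-sided CRK test becomes able to reject.

\begin{table}[ht]
\caption{The band \eqref{eq:band} at $\alpha=.05$ under arbitrary heterogeneity}\label{t:status}
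\begin{tabular}{lcccccc}\hline
$q$&2&3&4&5&6&7\\\hline
$t_{q,.05}$&12.706&4.303&3.182&2.776&2.571&2.447\\
$c_q$&1&1.571&2&2.356&2.667&2.945\\
Band is valid&yes&open&open&open&no&no\\
CRK test can reject&no&no&no&no&yes&yes\\\hline
\end{tabular}
\end{table}

The following procedure is justified for every $q\geq 2$, because averages over disjoint groups of clusters inherit Assumption~\ref{as:conv}.

\begin{algorithm}[Uniform band for $\alpha\leq.05$]\leavevmode
\begin{enumerate}
\item Before seeing the estimates, split the clusters (or matched pairs of clusters) into two nonempty groups.
\item Average the estimates within each group to obtain $\tilde\delta_1$ and $\tilde\delta_2$.
\item Report $u\mapsto\tfrac12(\tilde\delta_1+\tilde\delta_2)(u)\pm\tfrac12\cot(\pi\alpha/2)\|\tilde\delta_1-\tilde\delta_2\|$, and reject $\delta=\delta_0$ if $\delta_0$ leaves this band.
\end{enumerate}
To avoid the choice in the first step, reject only if every split rejects, as in \eqref{eq:between}.
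\end{algorithm}

\section{Conclusion}
Uniform inference on quantile processes under arbitrary heterogeneity is possible at the 5\% level with two clusters, using the same critical value as inference on a single number. For larger $q$, the scalar critical value remains exact at sufficiently small levels, and these levels must shrink at least exponentially in $q$. Two questions are left open: whether the 5\% level is covered for $q=3,4,5$, and whether $q^A$ in Theorem~\ref{th:all} can be replaced by a multiple of $\sqrt q$.

\appendix
\section{Proofs}

Let $\iota=1_q/\sqrt q$ and let $\Pi$ be the orthogonal projection onto $\iota^\perp$. Put
\[
a=\sup_u|\langle\iota,X(u)\rangle|,\qquad b=\sup_u|\Pi X(u)|,\qquad\kappa=t/\sqrt{q-1},
\]
so that $\mathcal E:=\{S(X)>t\}=\{a>\kappa b\}$.

Only the upper bounds in Theorems~\ref{th:two} and \ref{th:all} need proof, and for these $\U$ may be taken finite. Indeed, $a$ and $b$ are the limits of their counterparts on increasing finite sets with dense union. Because $\mathcal E$ is defined by a strict inequality, Fatou's lemma applies.

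For finite $\U$ and $X\not\equiv0$, rescale so that $\sum_j\var X_j(u)\leq1$ with equality at some $u^*$. Let $\sigma_j$ be the standard deviation of $X_j(u^*)$. Regression on $X_j(u^*)$ gives
\begin{equation}\label{eq:decomp}
X_j=Z_jf_j+w_j,\qquad f_j(u^*)=\sigma_j,\qquad w_j(u^*)=0,\qquad\textstyle\sum_jf_j^2\leq1.
\end{equation}
Here the $f_j$ are nonrandom, the $Z_j$ are standard normal, the $w_j$ are centered Gaussian, and all $Z_j$ and $w_j$ are independent. If $\sigma_j=0$, take $f_j=0$ and an auxiliary $Z_j$. The function $e=\sum_j\sigma_jf_j$ satisfies $\|e\|=e(u^*)=1$.

The following lemma collects consequences of known Gaussian inequalities.

\begin{lemma}\label{le:gauss}
Let $B,B_1,B_2$ be nonzero seminorms of one finite-dimensional standard Gaussian vector, with means $m,m_1,m_2$. Let $F$ be an $L$-Lipschitz function of that vector, and let $Z$ be standard normal. Then
\begin{enumerate}
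\item[(i)] $P(B\leq s)\leq2s/m$ for $s>0$;
\item[(ii)] $(\ev B^r/\ev|Z|^r)^{1/r}$ is nonincreasing in $r>0$;
\item[(iii)] $\ev(B_1-B_2)_+\leq(m_1^2+m_2^2)^{1/2}-m_2$;
\item[(iv)] $\ev F_+\leq\ev(\ev F+LZ)_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
The S-inequality of \citet{latalaoleszkiewicz1999} states that $\Psi^{-1}(P(B\leq s))/s$ is nondecreasing in $s$. Hence $B$ has the law of $\psi(|Z|)$ for an increasing $\psi$ with $\psi(z)/z$ nonincreasing. If $\psi(z_0)=s$, then $\psi(z)\leq s(1+z/z_0)$ and so $m\leq s(1+1/z_0)$. This gives (i) because $\Psi(z_0)\leq\min\{1,z_0\}\leq2z_0/(1+z_0)$. Part (ii) is Szarek's corollary of the S-inequality \citep[Corollary 5.3]{latala2002}.

For (iii) and (iv), recall the cut criterion. If two nondecreasing functions of a random variable have the same mean and their difference changes sign at most once, from positive to negative, then the first is smaller in the convex order. Thus $B$ is smaller than $m\sqrt{\pi/2}\,|Z|$ in that order.

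\citet{royen2014} proves that symmetric convex sets are nonnegatively correlated under centered Gaussian measures. Therefore
\[
\ev(B_1-B_2)_+=\int_0^\infty P(B_1>s,B_2\leq s)\,ds\leq\int_0^\infty P(B_1>s)P(B_2\leq s)\,ds,
\]
and the right-hand side is the value under independence. Two applications of the convex order bound it by $\sqrt{\pi/2}\,\ev(m_1|Z_1|-m_2|Z_2|)_+$ with independent standard normal $Z_1,Z_2$. Integrating in polar coordinates gives (iii).

By Gaussian isoperimetry \citep[Theorem 2.1]{latala2002}, $F$ has the law of a nondecreasing $L$-Lipschitz function of $Z$. The cut criterion gives (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
In \eqref{eq:decomp}, define independent standard normal variables $x=\sigma_2Z_1+\sigma_1Z_2$ and $y=\sigma_1Z_1-\sigma_2Z_2$. Put
\[
k=\sigma_2f_1-\sigma_1f_2,\quad w=w_1+w_2,\quad w'=w_1-w_2,\quad\rho=\sigma_1^2-\sigma_2^2,\quad\tau=2\sigma_1\sigma_2.
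\]
Then $\rho^2+\tau^2=1$, $e^2+k^2\leq1$, and $k(u^*)=0$. The processes $\pm w$ and $\pm w'$ all have the same law. Viewed as functions of $y$, the sum and the difference of $X_1$ and $X_2$ are
\[
G(y)=(\rho y+\tau x)e+(\tau y-\rho x)k+w,\qquad G'(y)=ye+xk+w'.
\]
Both $\|G(y)\|$ and $\|G'(y)\|$ are $1$-Lipschitz in $y$.

\emph{Step 1: Reduction to an expected length.} Let $\ell=\ell(x,w,w')$ be $t/2$ times the Lebesgue measure of
\[
\mathcal Y=\{y:\|G(y)\|>t\|G'(y)\|\}.
\]
Centered intervals have the largest normal measure among sets of a given length, and $\Psi$ is concave. Hence
\[
P(\mathcal E\mid x,w,w')\leq\Psi(\ell/t)\leq\Psi(|x|/t)+(2/t)\phi(x/t)(\ell-|x|).
\]
Since $\ev\Psi(|x|/t)=p_2(t)$, it suffices to show $\ev[\phi(x/t)(\ell-|x|)]\leq0$.

Up to a constant factor, the weight $\phi(x/t)$ only changes the variance of $x$ to $(1+t^{-2})^{-1}$. Because $\ell$ is positively homogeneous in $(x,w,w')$, I can instead keep $x$ standard and multiply $(w,w')$ by $(1+t^{-2})^{1/2}\leq1.004$. Do so from here on. The goal becomes
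\begin{equation}\label{eq:goal}
\ev\ell\leq\ev|x|=\sqrt{2/\pi},
\end{equation}
and the pointwise standard deviations of $w$ and $xk+w'$ are at most $1.004$. Define
\[
N=\|w\|,\qquad V=\|xk+w'\|,\qquad H=1.004|x|+1.09N.
\]

\emph{Step 2: A bound on $\ell$ for large residuals.} The function $t|y|-\|G(y)\|$ is nonpositive at zero and increases at rate at least $t-1$ as $y$ moves away from zero. The set where it is nonpositive is therefore a compact interval $J$ that contains $0$ and $\mathcal Y$. On $J$, the Cauchy-Schwarz inequality gives
\[
\|G\|\leq(x^2+y^2)^{1/2}+N\leq(x^2+\|G\|^2/t^2)^{1/2}+N.
\]
The map $s\mapsto(x^2+s^2/t^2)^{1/2}$ is $(1/t)$-Lipschitz with fixed point $|x|t/\sqrt{t^2-1}$. Consequently,
\begin{equation}\label{eq:H}
t|y|\leq\|G(y)\|\leq\frac{t|x|}{\sqrt{t^2-1}}+\frac{tN}{t-1}\leq H,\qquad y\in J.
\end{equation}
In particular, $\ell\leq t|J|/2\leq H$, where $|J|$ is the length of $J$.

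Suppose $tV>H$, and evaluate $G'$ at a point where $|xk+w'|=V$. Every $y\in\mathcal Y$ has $\|G'(y)\|<H/t$. All such $y$ must then have the same sign and satisfy $V-H/t<|y|\leq H/t$. Thus $\ell\leq(H-tV/2)_+\leq(2H-tV)_+$. Together with $\ell\leq H$, this shows that in all cases
\begin{equation}\label{eq:large}
\ell\leq\bigl((1+\theta)H-\theta tV\bigr)_+,\qquad0\leq\theta\leq1.
\end{equation}

\emph{Step 3: A bound on $\ell$ for small residuals.} Define
\[
\Delta_\pm=\max_u\bigl\{|xk(u)\pm w(u)|-.16|x|(1-|e(u)|)\bigr\},\qquad\Delta=\max\{\Delta_+,\Delta_-\},
\]
and let $\Delta'$ be $\Delta_+$ with $w'$ in place of $w$. All four are nonnegative, as can be seen by taking $u=u^*$.

I first bound the length of $J$. Write $\xi=\rho y+\tau x$. The equation $t|y|=|\xi|$ has the roots $y=\pm\tau x/(t\mp\rho)$. They lie on opposite sides of zero, and they belong to $J$ because $\|G\|\geq|\xi|$. At either root $|\tau y-\rho x|\leq|x|$, since $\xi^2+(\tau y-\rho x)^2=x^2+y^2$. It follows that, at either root,
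\[
\|G\|\leq\max_u\{|\xi||e|+|xk|+|w|\}\leq\max\{|\xi|,.16|x|\}+\Delta.
\]
Because $t/(t-1)\leq1.09$, the endpoint $y^\circ$ of $J$ on the same side satisfies
\[
t|y^\circ|\leq|\xi|+1.09(.16|x|-|\xi|)_++1.09\Delta.
\]
If $\tau<1/2$, the first two terms add up to at most $|x|$ at both roots. If $\tau\geq1/2$, the middle term vanishes and the two values of $|\xi|$ average to $\tau|x|t^2/(t^2-\rho^2)$. This is at most $|x|$ because $\tau\leq1-\rho^2/2$. Combine this with \eqref{eq:H} to get
\[
t|J|/2\leq|x|+\Lambda,\qquad\text{where }\Lambda=\min\{1.09\Delta,H-|x|\}.
\]

I next remove a piece of $J$. Let $u$ attain the maximum in $\Delta'$, and choose the endpoint $y^\circ$ of $J$ for which $y^\circ e(u)(xk+w')(u)\geq0$. Evaluating $G'(y^\circ)$ at $u$ and using \eqref{eq:H} gives
\[
\|G'(y^\circ)\|\geq|y^\circ|+D,\qquad\text{where }D=\Delta'-(H/t-.16|x|)_+.
\]
So $t\|G'\|-\|G\|$ is at least $tD$ at $y^\circ$, and this function is $(t+1)$-Lipschitz. If $D>0$, no point within $tD/(t+1)$ of $y^\circ$ belongs to $\mathcal Y$. Since $t^2/(2t+2)\geq5.88$, it follows that $\ell\leq(|x|+\Lambda-5.88D)_+$. Also, $5.88(H/t-.16|x|)_+\leq.47(1.1N-|x|)_+$. Therefore
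\[
\ell-|x|\leq\Lambda+.47(1.1N-|x|)_+-\min\{|x|,5.88\Delta'\}.
\]
The pairs $(x,\Delta')$, $(x,\Delta_+)$, and $(x,\Delta_-)$ have the same law. Conclude that $\ev(|x|-\ell)\geq\ev h$, where
\[
h=\tfrac12\sum_\pm\min\{|x|,5.88\Delta_\pm\}-\Lambda-.47(1.1N-|x|)_+.
\]

\emph{Step 4: Expectations.} Let $\sigma=\sqrt{\pi/2}\,\ev V$. By Jensen's inequality, $\|k\|\leq\sigma$ and $\ev N\leq\sqrt{2/\pi}\,\sigma$. There are three cases.

(a)~Suppose $\sigma\leq.18$. For $N>0$, put $r=|x|/N$. Then
\[
\Delta\geq N(1-.16r),\qquad\Delta_\pm\geq N(1-.34r),\qquad\Lambda\leq N(1.09+.004r).
\]
For $r\leq1.95$, both minima in $h$ equal $|x|$. For $1.95<r\leq3$, one of them equals $|x|$ and the other is at least $N(5.85-2r)$. For $r>3$ and for $N=0$, dropping the smaller minimum gives $h\geq\min\{.496|x|-1.09N,\,1.85\Delta\}$. Hence $h\geq0$ if $N=0$, and otherwise $h\geq Nh_0(r)$ with
\[
h_0(r)=\begin{cases}-1.47(1.1-r),&0\leq r\leq1.1,\\ r-1.1,&1.1<r\leq1.95,\\1.82-r/2,&1.95<r\leq3,\\ .37,&3<r\leq5,\\0,&r>5.\end{cases}
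\]
Because $x$ is independent of $N$,
\[
\ev h\geq\sqrt{2/\pi}\int_0^5h_0(r)\,\ev\bigl[N^2\exp(-r^2N^2/2)\bigr]\,dr.
\]
Lemma~\ref{le:gauss}(ii) gives $\ev N^2\leq\sigma^2\leq.0324$ and $\ev N^4\leq3(\ev N^2)^2$. Jensen's inequality under the measure weighted by $N^2$ then shows that the expectation in the integral lies between $\exp(-r^2/20)\,\ev N^2$ and $\ev N^2$.

The negative part of $h_0$ has integral $1.47\times1.1^2/2<.89$. For the positive part, bound $\exp(-r^2/20)$ from below by its value at the right end of each of $[1.1,1.95]$, $[1.95,3]$, $[3,4]$, and $[4,5]$. This gives
\[
\int_{1.1}^5h_0(r)\exp(-r^2/20)\,dr\geq.29+.38+.16+.10=.93.
\]
Thus $\ev h\geq0$ and \eqref{eq:goal} holds.

(b)~Suppose $.18\leq\sigma\leq t/4$. Both $H$ and $V$ are seminorms of a Gaussian vector. By \eqref{eq:large} and Lemma~\ref{le:gauss}(iii), \eqref{eq:goal} holds if
\[
(1+\theta)^2(1.004+1.09\sigma)^2\leq1+2\theta t\sigma
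\]
for some $\theta\in(0,1]$. The left-hand side is convex in $\sigma$, so it is enough to check endpoints. With $\theta=1/2$, the inequality holds at $\sigma=.18$ because $3.25<3.28$, and at $\sigma=1$ because $9.9<13.7$. With $\theta=1$, it holds at $\sigma=1$ because $17.6<26.4$, and at $\sigma=t/4$ because $2.008+.545t\leq.704t<t/\sqrt2$.

(c)~Suppose $\sigma>t/4$. As a function of the underlying standard Gaussian vector, $F=2H-tV$ has Lipschitz constant at most $3+1.004t\leq1.25t$. Its mean satisfies
\[
\ev F\leq\sqrt{2/\pi}\,(2.008+2.18\sigma-t\sigma)\leq-.62t\sigma\leq-.155t^2.
\]
Let $d=.124t\geq1.57$. By \eqref{eq:large}, Lemma~\ref{le:gauss}(iv), and the Mills ratio bound $\ev(Z-d)_+\leq\phi(d)/(1+d^2)$,
\[
\ev\ell\leq1.25t\,\ev(Z-d)_+\leq\frac{1.25t\,\phi(d)}{2d}\leq5.05\,\phi(1.57)<.6<\sqrt{2/\pi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Put $\varepsilon=1/\kappa$ and $p=p_q(t)$, so that $\mathcal E=\{b<\varepsilon a\}$. In this proof, $C\geq1$ denotes a number bounded by a universal power of $q$, which may change from line to line. I write $x\lesssim y$ for $x\leq Cy$. Since $q\geq2$, this notation absorbs absolute constants. I use finitely many conditions of the form $\varepsilon\leq1/C$, and all of them hold if $A$ is large enough.

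Let $v_m$ be the volume of the unit ball in $\mathbb R^m$ and let $\gamma=\Gamma(q/2)\pi^{-q/2}$. For standard normal $Z\in\mathbb R^q$, the vector $\Pi Z/\langle\iota,Z\rangle$ has density $\gamma(1+|z|^2)^{-q/2}$ on $\iota^\perp$. For $q\varepsilon^2\leq1$, this gives
\begin{equation}\label{eq:plower}
p\geq\gamma v_{q-1}\varepsilon^{q-1}/2.
\end{equation}
The number $\gamma v_{q-1}$ is the mean absolute value of one coordinate of a uniform unit vector in $\mathbb R^q$, so it is at least $1/q$. Hence $p_q(q^A)>q^{-Aq}$ for $A\geq3$, which is the last claim of the theorem.

For the main claim, I assume $P(\mathcal E)\geq p$ and deduce $P(\mathcal E)\leq p$.

\emph{Step 1: Any two processes are close with probability $\gtrsim\varepsilon$.} Fix $i\neq j$. Let $M=\|X_i\|$ and $r=\varepsilon\sqrt q/(1-\varepsilon\sqrt q)$. Since $M\geq a/\sqrt q-b$, the event $\mathcal E$ implies $b<rM$. It therefore implies
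\[
\mathcal F_{ij}=\{\|X_j-X_i\|<2r\|X_i\|\}.
\]
Condition on $X_i$ and $X_j$, and let $\hat u$ maximize $|X_i|$. On $\mathcal E$, the $q-1$ numbers $X_l(\hat u)$, $l\neq j$, have a residual sum of squares below $(rM)^2$. This confines $(X_l(\hat u))_{l\neq i,j}$ to an ellipsoid of volume $\sqrt{q-1}\,v_{q-2}(rM)^{q-2}$. On this ellipsoid, every coordinate is at least $(1-2r)M$ in absolute value.

Every centered normal density is at most $\phi(1)/|x|$ at $x$, and a coordinate with zero variance makes the event impossible. Thus
\[
P(\mathcal E\mid X_i,X_j)\leq1\{\mathcal F_{ij}\}\sqrt q\,v_{q-2}\Bigl(\frac{r\phi(1)}{1-2r}\Bigr)^{q-2}\lesssim1\{\mathcal F_{ij}\}\frac p\varepsilon.
\]
The last step uses \eqref{eq:plower}, $v_{q-2}\lesssim v_{q-1}$, and Stirling's formula in the form $(\sqrt q\,\phi(1))^{q-2}\lesssim\gamma$. Conclude that
\begin{equation}\label{eq:pair}
P(\mathcal F_{ij})\gtrsim\varepsilon\qquad\text{for all }i\neq j.
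\end{equation}

\emph{Step 2: The processes are nearly multiples of one function.} Let $m_j=\ev\|X_j\|$, which is positive by \eqref{eq:pair}. Label the clusters so that $\sigma_1\geq q^{-1/2}$.

A centered normal density with variance at most one is $\lesssim\min\{|x|^{-1},x^{-2}\}$ at $x$. Evaluating $X_j$ at $\hat u$ therefore gives $P(\mathcal F_{ij})\lesssim\varepsilon\,\ev\min\{1,\|X_i\|^{-1}\}$. By Lemma~\ref{le:gauss}(i), this expectation is at most $P(\|X_i\|\leq\sqrt{m_i})+m_i^{-1/2}\leq3m_i^{-1/2}$. So \eqref{eq:pair} implies $m_i\lesssim1$.

Shifting a symmetric convex set cannot increase its centered Gaussian measure \citep{anderson1955}. Together with Lemma~\ref{le:gauss}(i), this gives $P(\mathcal F_{i1})\leq4rm_i/m_1$ for $i\neq1$. Since $m_1\gtrsim1$, also $m_i\gtrsim1$ for all $i$.

Let $e_1=f_1/\sigma_1$, so that $\|e_1\|\leq\sqrt q$, and define $Qf=f-f(u^*)e_1$. For $j\neq1$, the event $\mathcal F_{j1}$ implies both
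\[
|\sigma_1Z_1-X_j(u^*)|<2r\|X_j\|\qquad\text{and}\qquad\|w_1-QX_j\|\leq C\varepsilon\|X_j\|.
\]
Integrate out $Z_1$ and use \eqref{eq:pair} to obtain
\[
\ev\bigl[\|X_j\|\,1\{\|w_1-QX_j\|\leq C\varepsilon\|X_j\|\}\bigr]\gtrsim1.
\]
Because $\ev\|X_j\|^2\lesssim1$, restricting this expectation to $\|X_j\|\leq C'$ for a large enough $C'\lesssim1$ removes at most half of it. Hence $P(\|w_1-QX_j\|\leq C\varepsilon)\gtrsim1$, and Lemma~\ref{le:gauss}(i) gives $\ev\|w_1-QX_j\|\lesssim\varepsilon$.

Now $QX_j=Z_jQf_j+w_j$. By Jensen's inequality, each of $\ev\|w_1\|$, $\ev\|QX_j\|$, $\|Qf_j\|$, and $\ev\|w_j\|$ is $\lesssim\varepsilon$. From $m_j\leq\sqrt q\,\sigma_j+\ev\|QX_j\|$ it follows that $\sigma_j\gtrsim1$. Thus $\|f_j/\sigma_j-e_1\|\lesssim\varepsilon$ for every $j$.

Put $k_j=f_j/\sigma_j-e$ and note that $e$ is a convex combination of the $f_j/\sigma_j$. Write $k$ and $w$ for the vectors of the $k_j$ and $w_j$. With $\xi=X(u^*)$ and $N=\max_u|w(u)|$, I have shown
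\begin{equation}\label{eq:structure}
X(u)=e(u)\xi+k(u)\xi+w(u),\qquad\max_u|k(u)|\lesssim\varepsilon,\qquad\ev N\lesssim\varepsilon.
\end{equation}
Moreover, $\sum_j\sigma_j^2k_j=0$, which implies $|k(u)|\leq(1+\sqrt q)|\Pi k(u)|$.

\emph{Step 3: Polar coordinates.} Let $D=\operatorname{diag}(\sigma_1,\dots,\sigma_q)$ and $R=|D^{-1}\xi|$. Write $\xi=x(\iota+z)$ with $z\in\iota^\perp$. By symmetry, I may condition on $x>0$. Then $x=R\beta(z)$, where $\beta(z)=1/|D^{-1}(\iota+z)|$. A change of variables shows that $R$ has the $\chi_q$ distribution and that $z$ is independent of $R$ with density $\gamma\beta(z)^q/\det D$.

Let $\beta_0=\min_j\sigma_j/2\gtrsim1$. Then $2\beta_0R\leq|\xi|\leq R$, and $\beta_0\leq\beta(z)\leq1$ for $|z|\leq1$. For small $\varepsilon$, the density of $z$ varies by a factor of at most two on $|z|\leq2\varepsilon$.

The number $p_0=P(|z|<\varepsilon)$ is the rejection probability of the two-sided $t$ test applied to the independent centered normal variables $\xi_j$. \citet{bakirovszekely2006} prove that $p_0\leq p$ for arbitrary variances whenever $p\leq.083$; see also \citet[Theorem 1]{ibragimovmueller2010}. It therefore suffices to show $P(\mathcal E)\leq p_0$.

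Replace $w$ by $gw$, where $g$ is uniform on $\{1,-1\}^q$ and independent of everything else. This does not change the law of $X$. Write $P_*$ for probability conditional on $(R,w)$, so that only $g$ and $z$ remain random. Fix $\eta=\beta_0/(1600q)$.

\emph{Step 4: The case $N\leq\eta R$.} Define $d(u)=|k(u)|+|w(u)|/R$. Then $d(u)\leq2\eta$ for small $\varepsilon$, and $|X(u)-e(u)\xi|\leq Rd(u)$. Call $u$ \emph{active} if $\beta_0(1-|e(u)|)\leq d(u)$. The point $u^*$ is active. Let $\Delta$ be the largest value of $d$ over the active points.

On $\mathcal E$, $|\Pi\xi|<\varepsilon a\leq2\varepsilon R$. Hence $|z|\leq1$ and $\beta_0R\leq x\leq R$. Inactive points then have $|\langle\iota,X(u)\rangle|\leq x$, and active points have $|\langle\iota,X(u)\rangle|\leq x+R\Delta$. So $\mathcal E$ implies
\begin{equation}\label{eq:rho}
x|z|\leq b<\rho x,\qquad\text{where }\rho=\varepsilon(1+\Delta/\beta_0)\leq2\varepsilon.
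\end{equation}
Because $\Delta/\beta_0\leq1/q$, the probability gained relative to the event $\{|z|<\varepsilon\}$ is at most
\begin{equation}\label{eq:gain}
P(\varepsilon\leq|z|<\rho)\leq2p_0\bigl((1+\Delta/\beta_0)^{q-1}-1\bigr)\leq\frac{4q\Delta}{\beta_0}p_0\leq\frac{p_0}{200}.
\end{equation}

To bound the probability lost, fix any $u$. Let $s\in\{1,-1\}$ satisfy $se(u)=|e(u)|$, and let $\tau=1/(16\sqrt q)$. For a unit vector $\nu\in\iota^\perp$, call $(g,\nu)$ \emph{good for $u$} if
\[
s\langle\nu,\Pi k(u)\rangle\geq\tau|\Pi k(u)|\qquad\text{and}\qquad s\langle\nu,\Pi(gw(u))\rangle\geq\tau|w(u)|/2.
\]
I claim that at least a fraction $1/48$ of the pairs is good under the uniform distribution. The variable $|\Pi(gw(u))|^2$ is at most $|w(u)|^2$ and has mean $(1-1/q)|w(u)|^2$. At least a third of the $g$ therefore satisfy $|\Pi(gw(u))|\geq|w(u)|/2$. By the symmetry $g\mapsto-g$, at least half of these also satisfy $\langle\Pi k(u),\Pi(gw(u))\rangle\geq0$. For such a $g$, the two left-hand sides in the display are both nonnegative with probability at least $1/4$ over $\nu$. For any unit vector $\nu'\in\iota^\perp$, the probability of $|\langle\nu,\nu'\rangle|<\tau$ is at most $\tau\sqrt q=1/16$. This leaves a fraction of at least $1/8$ of the $\nu$ and proves the claim.

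Suppose $|z|\leq2\varepsilon$ and $(g,\nu)$ is good for $u$, where $\nu=z/|z|$. By \eqref{eq:structure},
\[
\frac bx\geq\frac{s\langle\nu,X(u)\rangle}{x}\geq|e(u)||z|+\frac{\tau|\Pi k(u)|}{\sqrt q}-2\varepsilon|k(u)|+\frac{\tau|w(u)|}{2R}.
\]
With $\mu=\tau/(4q)$ and small $\varepsilon$, the last three terms add up to at least $\mu d(u)$. In view of \eqref{eq:rho}, a good pair is compatible with $\mathcal E$ only if
\begin{equation}\label{eq:cut}
|e(u)||z|+\mu d(u)<\rho.
\end{equation}

Apply this to an active $u$ with $d(u)=\Delta$. Then $|e(u)|\geq1-\Delta/\beta_0$, and \eqref{eq:cut} forces
\[
|z|<\varepsilon+3\varepsilon\Delta/\beta_0-\mu\Delta\leq\varepsilon-\mu\Delta/2.
\]
The probability lost from $\{|z|<\varepsilon\}$ is thus at least $(p_0/96)\min\{1,\mu\Delta/(2\varepsilon)\}$. For small $\varepsilon$, this is no less than the gain \eqref{eq:gain}. Hence
\begin{equation}\label{eq:nogain}
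P_*(\mathcal E)\leq p_0\qquad\text{if }R\geq N/\eta.
\end{equation}

If in addition $R\leq\mu N/(2\varepsilon)$, take instead a $u$ with $|w(u)|=N$. Then $\mu d(u)\geq2\varepsilon$, so \eqref{eq:cut} cannot hold, and the loss is at least $p_0/96$. Hence
\begin{equation}\label{eq:loss}
P_*(\mathcal E)\leq p_0-p_0/200\qquad\text{if }N/\eta\leq R\leq\mu N/(2\varepsilon).
\end{equation}

\emph{Step 5: The case $N>\eta R$, and conclusion.} Here $a\leq2R+N\leq3N/\eta$. So $\mathcal E$ confines $\xi$ to the cylinder $|\langle\iota,\xi\rangle|\leq N/\eta$, $|\Pi\xi|\leq3\varepsilon N/\eta$. The density of $\xi$ is at most $(2\pi)^{-q/2}/\det D\leq\gamma/\det D$, whereas $p_0\geq\gamma\beta_0^qv_{q-1}\varepsilon^{q-1}/\det D$. Therefore
\[
P(\mathcal E,\,R<N/\eta\mid w)\leq p_0(CN)^q.
\]
The $\chi_q$ distribution satisfies $(\min\{y,1\}/C)^q\leq P(R\leq y)\leq y^q$. Combine these bounds with \eqref{eq:nogain} and \eqref{eq:loss} to get
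\[
P(\mathcal E\mid w)/p_0-1\leq(CN)^q-\bigl(\min\{N/\varepsilon,1\}/C\bigr)^q.
\]
Let $m=\ev N$. Lemma~\ref{le:gauss} gives $\ev N^q\leq(Cm)^q$ and $P(N\geq m/4)\geq1/2$. Since $m\lesssim\varepsilon$ by \eqref{eq:structure}, taking expectations yields
\[
P(\mathcal E)/p_0-1\leq(Cm)^q-\bigl(m/(C\varepsilon)\bigr)^q.
\]
This is nonpositive once $\varepsilon\leq C^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fail}]
Assign the vertices of $[-1,1]^q$ to $2^q$ points of $\U$. Extend this assignment to a continuous $g$ by linear interpolation, holding it constant beyond the outermost points. Define $X$ by \eqref{eq:example}. By convexity, the suprema in $a$ and $b$ are attained at vertices, so
\[
a=|\langle\iota,Z\rangle|+\frac{\zeta}{\sqrt q}\sum_j|W_j|,\qquad b=\max_{g\in\{1,-1\}^q}|\Pi Z+\zeta\Pi(gW)|.
\]
The standard normal variable $\langle\iota,Z\rangle$ is independent of $(\Pi Z,W)$. Thus
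\[
P(\mathcal E)=1-\ev\Psi\Bigl(\Bigl(\kappa b-\frac{\zeta}{\sqrt q}\sum_j|W_j|\Bigr)_+\Bigr),
\]
which equals $p_q(t)$ at $\zeta=0$.

Let $\nu=\Pi Z/|\Pi Z|$. The right derivative of $b$ at $\zeta=0$ is $\sum_j|\nu_j||W_j|$. The integrand is Lipschitz in $\zeta$ with an integrable constant, and $|\Pi Z|$, $\nu$, and $W$ are independent. By dominated convergence, the right derivative of $P(\mathcal E)$ at zero is
\[
2\,\ev\phi(\kappa|\Pi Z|)\;\ev|W_1|\;\Bigl(\sqrt q-\kappa\sum_j\ev|\nu_j|\Bigr).
\]
One coordinate of a uniform unit vector in $\mathbb R^{q-1}$ has mean absolute value $1/c_q$. The projection of a standard basis vector onto $\iota^\perp$ has length $(1-1/q)^{1/2}$, so $\ev|\nu_j|=(1-1/q)^{1/2}/c_q$. The last factor in the display is therefore $\sqrt q\,(1-t/c_q)>0$. It follows that $P(\mathcal E)>p_q(t)$ for small $\zeta>0$.

By the same description of $1/c_q$ and the Cauchy-Schwarz inequality, $c_q\geq\sqrt{q-1}$. Also, $p_q(\sqrt{q-1})\leq\ev\exp(-|\Pi Z|^2/2)=2^{-(q-1)/2}$. Every larger $\alpha$ thus has $t_{q,\alpha}<c_q$. Finally, $c_q$ increases in $q$, $t_{q,.05}$ decreases in $q$, and $t_{6,.05}<2.58<8/3=c_6$.
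\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}]
Let $t=t_{q,\alpha}$ and $X_n=\sqrt n(\hat\delta-\delta1_q)$. If the band misses $\delta$, then $X_n$ lies in the closed set $\{a\geq\kappa b\}$. By the portmanteau lemma, the probability of a miss has limit superior at most $P(a\geq\kappa b)$, evaluated at $X$. The variance condition ensures $a>0$ almost surely. This probability is therefore at most $P(S(X)>t')$ for every $t'<t$. Since $t$ strictly exceeds the threshold in Theorem~\ref{th:two} or \ref{th:all}, letting $t'\uparrow t$ gives the bound $p_q(t)=\alpha$. This proves (i).

Define $F(X)=\|\bar X\|+t\|s_X\|/\sqrt q=(a+\kappa b)/\sqrt q$. By the triangle inequality, the test rejects whenever $F(X_n)<\sqrt n\|\delta-\delta_0\|$. Part (ii) follows because $F(X_n)$ is bounded in probability.

In (iii), the portmanteau lemma bounds the limit inferior from below by $P(F(X)<\|\lambda\|)$. By independence of the $X_j$, both $a$ and $b$ are Lipschitz in the underlying standard Gaussian variables with constant $\max_{j,u}(\var X_j(u))^{1/2}$. So $F(X)$ is $v$-Lipschitz with mean $m$. The Gaussian concentration inequality $P(F(X)\geq m+y)\leq\exp\{-y^2/(2v^2)\}$ completes the proof.
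\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:opt}]
Restricted to data of the form $(y_1f,\dots,y_qf)$, the test $\varphi$ is a level-$\alpha$ test of a zero mean in an iid normal sample with unknown variance. This problem is invariant under multiplication by nonzero constants, which form a commutative group. By the Hunt-Stein theorem \citep[Section 8.5]{lehmannromano2005}, some invariant level-$\alpha$ test has power at least $\inf_c\ev\varphi(Y^c)$ against $Y^1$.

For $q\geq2$, the two-sided $t$ test is uniformly most powerful among invariant tests \citep[Chapter 6]{lehmannromano2005}. Its statistic is $S(Y^c)$, which does not depend on $c$ or $f$. For $q=1$, invariant tests are constant away from zero and so have power at most $\alpha$.
\end{proof}

\end{document}
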